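\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\RN}{R_{\mathrm{NF}}}
\newcommand{\RW}{R_{\mathrm{WF}}}
\newcommand{\RF}{R_{\mathrm{FF}}}

\begin{document}

\title{Parametric analysis of Worst Fit and Next Fit \\ for cardinality constrained bin packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\it bin packing with cardinality constraints} (BPCC), a bin holds at most $k$ items, of total size at most $1$. We study Worst Fit and Next Fit in the parametric case, where no item is larger than a given $\beta\leq\frac12$. Their asymptotic approximation ratios were known only for sample values of the parameters.

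We find the ratio of Worst Fit for every $k$ and every $\beta\leq\frac13$. It is given by an optimization problem in two integer variables, and for every fixed $k\geq 6$ it has infinitely many jumps as a function of $\beta$. Next Fit has the same ratio for $\beta\leq\frac13$, except possibly when $k\leq 2\lfloor 1/\beta\rfloor+16$ and $\beta$ lies in one of a sequence of short intervals. We exhibit one such case where the two algorithms do differ.

For $\frac13<\beta\leq\frac12$, the ratios depend on the denominator of $\beta$. If $\beta=\frac pq$ in lowest terms and $k>2q$, then both are equal to $1+\frac{k-c}{k(1-\beta)}$, where $c=\frac52-\beta$ for even $q$, and $c=\frac52-\beta-\frac1{2q}$ for odd $q$. For a fixed irrational $\beta$ in this range, the first value of $c$ gives both ratios up to a term $o(1/k)$.
\end{abstract}

\section{Introduction}

An input for bin packing with cardinality constraints (BPCC) is a sequence of items with rational sizes in $[0,1]$. The items have to be assigned to as few bins as possible. The {\it load} of a bin, which is the total size of its items, may not exceed $1$, and the number of its items may not exceed a fixed integer $k\geq2$. The problem goes back to Krause, Shen, and Schwetman \cite{KSS75}, and its online version has received much attention \cite{BCKK04,Ep06,DE18,BBDEL20}. This work deals with a question left open by Epstein \cite{Ep21}: how well do the simplest greedy algorithms perform for BPCC when item sizes are bounded?

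\vspace{0.1cm}

\noindent{\bf Measures and parametric variants.}
We write $ALG$ and $OPT$ for the numbers of bins used for a given input by an algorithm and by an optimal solution. In the parametric case, all sizes lie in $[0,\beta]$. For fixed $k$ and $\beta$, the asymptotic approximation ratio of an algorithm is the infimum of the values $R$ for which $ALG-R\cdot OPT$ is bounded from above over all inputs. We simply call it the {\it ratio}. It is a non-decreasing function of $\beta$.

\vspace{0.1cm}

\noindent{\bf Greedy algorithms and related work.}
An item {\it fits} into a bin if adding it violates neither constraint. Next Fit (NF) tries only the most recently opened bin, and opens a new one if the item does not fit. An Any Fit (AF) algorithm opens a bin only when the item fits into no existing bin. Among the bins where the item fits, First Fit (FF) takes the earliest one, and Worst Fit (WF) takes one of minimum load. We denote the ratios of these algorithms by $\RN$, $\RF$, and $\RW$.

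Without cardinality constraints, the parametric case was settled in the 1970s. For $\beta\leq\frac12$ and $t=\lfloor1/\beta\rfloor$, the ratio of FF is $\frac{t+1}t$ \cite{JDUGG74}, and that of NF and WF is $\frac1{1-\beta}$ \cite{J74}.

For BPCC with unrestricted sizes, D\'osa and Epstein \cite{DE18} found the ratio of FF for every $k$. Epstein \cite{Ep21} proved that $\RN=3-\frac2k$ and $\RW=3-\frac3k$. Fujiwara, Atsumi, and Yamamoto \cite{FAY25} also obtained the first value, and showed that it is the best possible with one open bin. The constructions of \cite{Ep21} can be carried out with items that are at most slightly larger than $\frac12$, so the parametric question concerns $\beta\leq\frac12$. For FF it was answered in \cite{Ep21}: if $k\geq t\geq 2$, then
$$\RF=1+\frac{(k-t)(t+1)}{kt}\ .$$
For NF and WF, that article treats sample cases in order to demonstrate that the question is difficult. It proves that both ratios are $\frac83-\frac{10}{3k}$ for $\beta=0.4$ and $k\geq4$. For WF, it shows that this value persists up to $\beta=\frac5{12}$ if $k\in\{4,5\}$, and that it is exceeded already at $\beta=0.41$ if $k\geq6$. We are not aware of later progress on this question.

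\vspace{0.1cm}

\noindent{\bf Notation.}
From now on $0<\beta\leq\frac12$. We let
$$t=\left\lfloor\frac1\beta\right\rfloor\ ,\qquad \theta=t+1-\frac1\beta\in(0,1]\ ,\qquad F(c)=1+\frac{k-c}{k(1-\beta)}\ .$$
We often use the identities $\theta\beta=(t+1)\beta-1$ and $(t-\theta)\beta=1-\beta$.

The function $F$ has the following meaning. Suppose that every optimal bin has load $1$ and $k$ items. Suppose also that an algorithm creates bins of $k$ zero size items, and bins of load $1-\beta$ with $c$ items on average. Then $ALG/OPT=F(c)$. Thus, a bad input should consist of {\it few} non-zero items that can be grouped both into sets of size $1-\beta$ and into sets of size $1$. This is where the arithmetic of $\beta$ enters.

\vspace{0.1cm}

\noindent{\bf Structure of the paper and results.}
Section \ref{prelim} contains a general tool for lower bounds, and the easy cases $k\leq t+1$.

In Section \ref{third} we prove that for all $\beta\leq\frac13$ and $k\geq t+2$,
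$$\RW=\max\left\{\RF,\ F\left(t+\frac{\theta\beta}{\gamma-1}\right)\right\}\ .$$
Here $\gamma=\infty$ if $\theta>\frac1{t+1}$. Otherwise, $\gamma$ is the supremum of $\frac mn$ over positive integers satisfying $m\leq(t-1)n+1$ and $m-n<\theta(tm+1)$. No AF algorithm is worse than WF in this range. NF has the same ratio, except possibly when both $\frac{t-2}{t(t-1)}<\theta\leq\frac1{t+1}$ and $k\leq2t+16$ hold. Some exception is necessary, since $\RN>\RW$ for $k=5$ and $\beta=\frac4{15}$.

In Section \ref{half} we consider $\frac13<\beta\leq\frac12$. We find both ratios exactly when $\beta$ is rational and $k$ exceeds twice its denominator, and up to $o(1/k)$ when $\beta$ is irrational. As $k$ grows, the coefficient of $\frac1k$ in the ratios tends to a function of $\beta$ that is discontinuous on a dense subset of this range.

We do not obtain a general exact formula for NF in the exceptional cases above, or for either algorithm when $\frac13<\beta<\frac12$ and $\beta$ is irrational or has denominator at least $\frac k2$.

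Several of our tools have earlier sources. Perturbations on geometrically decreasing scales appear in the lower bound for FF \cite{JDUGG74} and in the construction of \cite{Ep21} for $\beta=0.4$, which Section \ref{half} generalizes. We cut intervals by the wrap-around rule of McNaughton \cite{Mc59}. Graphs that record how items are cut are familiar from packing splittable items (see \cite{ES06}), and regrouping pieces in two prescribed ways is also the theme of the muffin problem \cite{Ch19}. The weights in Section \ref{half} combine a linear term with a standard rounding function, related to those of \cite{FS01}. Weights of each of these two kinds are used in \cite{Ep21}.

\section{Preliminaries}\label{prelim}

The following standard observation transfers upper bounds from NF to WF, and lower bounds in the other direction.

\begin{lemma}\label{afnf}
The ratio of any AF algorithm is at most $\RN$.
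\end{lemma}
\begin{proof}
List the items of an output of the algorithm bin by bin. Take the bins in the order of opening, and the items of a bin in the order of arrival. The first item of a bin does not fit into the preceding bin, so NF produces the same packing for the reordered input.
\end{proof}

Our lower bounds come from finite objects that we call templates. A {\it template} is a set of items with rational sizes in $[0,\beta]$, together with two partitions of this set. One is into {\it bins}, and the other one is into a cyclic sequence of {\it blocks}. Every block has an item called its {\it leader}, and exactly one other item that is {\it marked}. We require the following.
\begin{itemize}
\item[(T1)] Every bin and every block has at most $k$ items, and every bin has load at most $1$.
\item[(T2)] Leaders have positive sizes. The total size of any block plus the size of the leader of the next block is exactly $1$.
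\item[(T3)] Marked items are smaller than $\beta$, and every bin has an unmarked item of positive size.
\end{itemize}

\begin{lemma}\label{template}
If there is a template with $N$ blocks, $M$ bins, and $P$ items, then $\RN\geq1+\frac{kN-P}{kM}$. If all its leaders have the same size, then this is also a lower bound on $\RW$.
\end{lemma}
\begin{proof}
Take $L$ copies of the template, where $L-1$ is divisible by $k$. Let $\delta_j=\delta/k^{2j}$. In the $j$th copy, increase every marked item by $(k+1)\delta_j$, and decrease every unmarked item of positive size by $\delta_j$. The rational $\delta>0$ is chosen so small that all sizes remain in $[0,\beta]$ and all blocks have total sizes below $1$.

For $j=1,\ldots,L-1$, form the $M$ bins of the template from the unmarked items of copy $j$ and the marked items of copy $j+1$. By (T3), the load of a bin changes by at most $(k-1)(k+1)\delta_{j+1}-\delta_j<0$, so these bins are valid. Complete each of them to $k$ items with new items of size zero. There are $Z=(L-1)(kM-P)$ new items. Only $P$ items remain unpacked, and so $OPT\leq(L-1)M+P$.

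The input starts with the $Z$ new items, which either algorithm packs into $Z/k$ bins of $k$ items. The copies follow in increasing order of $j$, block after block. Every block starts with its leader and ends with its marked item. The total size of a block of copy $j$ grew by at least $2\delta_j$, while any later leader lost at most $\delta_j$. By (T2), NF packs every block into its own bin.

If all leaders had size $a$, then WF does the same. Indeed, assume that this holds for the earlier blocks. By the calculation above, the current leader fits into no earlier bin. When any other item of its block arrives, the new bin has load at most $1-a$. Every earlier bin has $k$ items or load above $1-a$, so WF selects the new bin.

The cost of the algorithm is $Z/k+LN$, and the bound follows as $L\to\infty$.
\end{proof}

\begin{lemma}\label{easy}
If $k\leq t$, then $\RN=\RW=1$. If $k\geq t+1$, then $\RW\geq\RF$. If $k=t+1$, then $\RN=\RW=\frac{t+1}t$.
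\end{lemma}
\begin{proof}
Every bin of NF but the last has $k$ items or load above $1-\beta\geq(t-1)\beta$. Hence it has at least $\min\{k,t\}$ items, and $\RW\leq\RN\leq k/\min\{k,t\}$.

For $k\geq t+1$, take $t(t+1)$ items of size $\frac1{t+1}$. Split them into $t+1$ blocks of $t$ items, and into $t$ bins of $t+1$ items, such that every bin contains a leader. Lemma \ref{template} gives $\RW\geq1+\frac{(k-t)(t+1)}{kt}=\RF$. This value is $\frac{t+1}t$ for $k=t+1$.
\end{proof}

\section{Size bounds of at most $\frac13$}\label{third}

Throughout this section $t\geq3$ and $k\geq t+2$. For $\theta\leq\frac1{t+1}$, a pair $(m,n)$ of positive integers is {\it admissible} if
$$m\leq(t-1)n+1\qquad\mbox{and}\qquad m-n<\theta(tm+1)\ ,$$
and $\gamma$ is the supremum of $\frac mn$ over admissible pairs. The second condition is equivalent to $m(1-t\theta)<n+\theta$. Therefore,
\begin{equation}\label{gam}
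\min\left\{t-1,\frac1{1-t\theta}\right\}\ \leq\ \gamma\ \leq\ \min\left\{t,\frac{1+\theta}{1-t\theta}\right\}\ .
\end{equation}
Let $\theta_0=\frac{t-2}{t(t-1)}$, which is the value of $\theta$ where $\frac1{1-t\theta}=t-1$. For $\theta>\frac1{t+1}$ we let $\gamma=\infty$ and $\frac1{\gamma-1}=0$.

\begin{theorem}\label{main}
Let $\beta\leq\frac13$ and $k\geq t+2$, and let $R^*=\max\{\RF,F(t+\frac{\theta\beta}{\gamma-1})\}$. Then $\RW=R^*$, and no AF algorithm has a larger ratio. Moreover, $\RN=R^*$ if $\theta\leq\theta_0$, or $\theta>\frac1{t+1}$, or $k\geq2t+17$.
\end{theorem}

The proof consists of two lemmas for the upper bound, followed by four lemmas for the lower bound. In both parts we measure an item by its distance from the largest size. The {\it deficit} of an item of size $x$ is $1-x/\beta\in[0,1]$, and the deficit of a set is the sum of the deficits of its items. By the definition of $\theta$,
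\begin{equation}\label{fit}
\mbox{$t+1+i$ items have total size at most $1$ if and only if their deficit is at least $i+\theta$.}
\end{equation}
An item is {\it small} if its deficit is at least $\theta$. The {\it excess} of a bin with $r$ items is $\max\{0,r-t-1\}$.

The first lemma bounds the excess of an optimal solution. In its applications, a group of rank $i$ comes from a bin of the algorithm with $t+i$ items.

\begin{lemma}\label{key}
Let $\theta\leq\frac1{t+1}$. Consider a set of items packed into bins of loads at most $1$, with total excess $B$. Suppose that these items are also partitioned into groups, where every group has an integer rank $i\geq0$ and deficit below $i+\theta$. Call a group {\em weak} if its deficit is below its rank, and let $A$ be the sum of the ranks. Then $B\leq\gamma A$, provided that one of the following holds.
\begin{itemize}
\item[(i)] $\theta\leq\theta_0$.
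\item[(ii)] Every group of rank $i$ has at most $t+i$ small items, and at most $t+i-1$ unless it is weak.
\end{itemize}
\end{lemma}
\begin{proof}
Define a bipartite multigraph whose vertices are the bins of positive excess and the groups of positive rank. Every small item of such a bin is an edge between this bin and the group of the item. This group is a vertex, because a group of rank zero has no small items. No bin is isolated: a bin of excess $i\geq1$ without small items would have deficit below $(t+1+i)\theta\leq i+\theta$, contrary to (\ref{fit}).

It suffices to prove the claim for one connected component containing a bin, so let $A$ and $B$ refer to this component. Suppose that it has $m$ bins, $n$ groups, $s$ weak groups, and $e$ edges. Then $1\leq m\leq B$, $1\leq n\leq A$, and $e\geq m+n-1$.

By (\ref{fit}), the bins have total deficit at least $B+m\theta$. Their small items belong to the $n$ groups, so they contribute less than $A+(n-s)\theta$. Each of their other $(t+1)m+B-e$ items contributes at most $\theta$. Using the bound on $e$, we get
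\begin{equation}\label{comp}
B-A<\theta\big((t-1)m+B+1-s\big)\leq\theta(tB+1)\ .
\end{equation}
Let $B_0=(t-1)A+1$. If $B\leq B_0$, then $(B,A)$ is admissible, and we are done. This always happens in case (i), where $B<\frac{A+\theta}{1-t\theta}\leq(t-1)(A+\theta)<B_0$.

We are left with case (ii) and $B=B_0+b$, where $b\geq1$. By (ii), $e\leq(t-1)n+A+s$, and thus
$$m\leq(t-2)n+A+1+s\leq B_0+s\ .$$
Since $m-B_0$ is at most $s$ and also at most $b$, we have $(t-1)m-s\leq(t-1)B_0+(t-2)b$. The first inequality of (\ref{comp}) now gives $B_0+b-A<\theta(tB_0+1+(t-1)b)$. Letting
$$\sigma=t(t-1)\theta-(t-2)\qquad\mbox{and}\qquad\eta=1-(t+1)\theta\geq0\ ,$$
this becomes
\begin{equation}\label{sig}
\sigma A>\eta+b(\eta+2\theta)\ .
\end{equation}
In particular, $\sigma>0$. Also $\sigma\leq2\theta$, because $2\theta-\sigma=(t-2)\eta$.

A pair $((t-1)\nu+1,\nu)$ is admissible if and only if $\sigma\nu>\eta$. Let $\nu$ be the smallest positive integer with this property. Then $\eta\geq\sigma(\nu-1)$ and $\eta+2\theta\geq\sigma\nu$. By (\ref{sig}), $A>(b+1)\nu-1$, and so $A\geq(b+1)\nu$. We conclude that
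$$\frac BA=t-1+\frac{b+1}A\leq t-1+\frac1\nu\leq\gamma\ .$$
\end{proof}

\begin{lemma}\label{upper}
The ratio of any AF algorithm is at most $R^*$. The same holds for NF if $\theta\leq\theta_0$, or $\theta>\frac1{t+1}$, or $k\geq2t+17$.
\end{lemma}
\begin{proof}
Call an output bin {\it non-full} if it has fewer than $k$ items. For NF, a bin is {\it regular} if it is non-full and it is not the last bin. For an AF algorithm, let $X$ be the last non-full bin, and let $Y$ be the last non-full bin whose first item is small, if these exist. In this case the regular bins are the non-full bins other than $X$ and $Y$.

Some item was too large for every regular bin. Thus, a regular bin has load above $1-\beta$, and it has $t+i$ items for some $i\geq0$, which we call its rank. Applying (\ref{fit}) to the bin together with that item shows that the deficit of the bin is below $i+\theta$.

Let $N$ be the number of regular bins, let $A$ be the sum of their ranks, and let $M=OPT$. Delete from an optimal solution all items outside the regular bins, and let $B$ be the total excess of the resulting packing. Counting sizes and items, we find that
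\begin{equation}\label{count}
(1-\beta)N\leq M\qquad\mbox{and}\qquad tN+A\leq(t+1)M+B\ .
\end{equation}
The input has at most $kM$ items, so at most $(kM-tN-A)/k$ output bins have $k$ items. Hence,
\begin{equation}\label{cost}
ALG\leq M+\frac{(k-t)N-A}k+2\ .
\end{equation}
Since $A\geq0$, the ratio is at most $F(t)$. This proves the lemma for $\theta>\frac1{t+1}$. From now on $\theta\leq\frac1{t+1}$, and we let $g=\frac1{\gamma-1}$.

We apply Lemma \ref{key} with the regular bins as groups. For an AF algorithm, condition (ii) holds. Indeed, the first item of $Y$ did not fit into any earlier regular bin, so these bins are weak by (\ref{fit}). The first item of any other regular bin is not small. For NF with $\theta\leq\theta_0$, condition (i) holds. In both cases $B\leq\gamma A$, and (\ref{count}) implies
\begin{equation}\label{piece}
(k-t)N-A\leq(k-t)N-g\cdot\max\{0,tN-(t+1)M\}\ .
\end{equation}
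As a function of $N\in[0,\frac M{1-\beta}]$, the right-hand side increases up to $N=\frac{t+1}tM$, and it is linear afterwards. Its values at this point and at the right endpoint are $\frac{(k-t)(t+1)}tM$ and $\frac{k-t-g\theta\beta}{1-\beta}M$. By (\ref{cost}), the ratio is at most $R^*$.

It remains to consider NF with $\theta_0<\theta\leq\frac1{t+1}$ and $k\geq2t+17$. Let $E$ be the number of regular bins whose first item is small. Delete these $E$ items, keeping the ranks. Now condition (ii) holds, and the excess dropped by at most $E$. Thus $B\leq\gamma A+E$. With $\kappa=k-t-gt$, we obtain from (\ref{count}) that
\begin{equation}\label{nf1}
(k-t)N-A\leq\kappa N+g(t+1)M+gE\ .
\end{equation}

We pay for the last term with volume. Let a {\it run} consist of a regular bin and all the subsequent bins before the next regular bin. Every run has total size above $1-\beta$. If the next regular bin starts with a small item, then the run has total size above $1-\beta+\theta\beta$. For a run of one bin this holds since the small item did not fit, and a longer run has total size above $1$. Hence,
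\begin{equation}\label{nf2}
(1-\beta)N+\theta\beta(E-1)\leq M\ .
\end{equation}
As $\theta>\theta_0$, we have $\gamma\geq t-1$ and $\frac{1-\beta}{\theta\beta}=\frac t\theta-1<\frac{t^2(t-1)}{t-2}-1$. Therefore,
$$\frac\kappa g-\frac{1-\beta}{\theta\beta}>(t+17)(t-2)-t+1-\frac{t^2(t-1)}{t-2}=\frac{(t-3)(13t-22)}{t-2}\geq0\ .$$
So $\kappa>0$, and when (\ref{nf2}) is used to bound $N$ in (\ref{nf1}), the coefficient of $E$ becomes negative. This leaves $(k-t)N-A\leq\frac{k-t-g\theta\beta}{1-\beta}M+O(1)$, as required.
\end{proof}

We turn to the lower bound, where we first assume that $\beta$ is rational. Our templates have leaders of size $\beta$, and four kinds of blocks and bins. Each kind has a fixed number of places for items and a required deficit.
\begin{center}
\begin{tabular}{l|cccc}
 & short block & long block & plain bin & crowded bin\\ \hline
places & $t$ & $t+1$ & $t+1$ & $t+2$\\
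required deficit & $\theta$ & $1+\theta$ & $\theta$ & $1+\theta$
\end{tabular}
\end{center}
When all places are occupied and the deficits are as required, every block has total size $1-\beta$ and every bin has load $1$.

Items of size $\beta$ have deficit zero, so they can be added at the end. A {\it draft} is a finite collection of blocks and bins of these kinds, together with items of rational deficits in $[0,1]$. Every item occupies a place in one block and a place in one bin, and the following hold.
\begin{itemize}
\item[(D1)] Every block and every bin has exactly its required deficit.
\item[(D2)] Every block has a free place, and it has one marked item, whose deficit is positive.
\item[(D3)] Every bin has a free place, or an unmarked item of deficit below $1$.
\end{itemize}

\begin{lemma}\label{draft}
Let $\beta$ be rational. Suppose that a draft has $A$ long blocks, $B>A$ crowded bins, and $M\leq\frac{t-\theta}\theta(B-A)$ bins in total. Then $\RW\geq F(t+\frac{\theta\beta A}{B-A})$.
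\end{lemma}
\begin{proof}
Let $N$ be the number of blocks, and let $D=B-A$. Summing the deficits in two ways gives $\theta N+A=\theta M+B$, that is, $N-M=D/\theta$. The number of places in blocks exceeds the number of places in bins by the integer
$$T=(tN+A)-((t+1)M+B)=\frac{t-\theta}\theta D-M\geq0\ .$$
Add $T$ pairs, each consisting of a short block and a plain bin that share one marked item of deficit $\theta$. Now the blocks and the bins have equally many free places. Fill them with items of size $\beta$, and choose one such item in every block as its leader. By (D1)--(D3), this is a template.

If it has $N'$ blocks and $M'$ bins, then $M'=(1-\beta)N'$ and $N'-M'=D/\theta$. So $N'=\frac D{\theta\beta}$. There are $tN'+A$ items, and Lemma \ref{template} gives $\RW\geq F(t+A/N')$.
\end{proof}

The next lemma completes partially filled crowded bins using short blocks. No deficit may be wasted, and for $t=3$ a short block of a draft has room for only two items. We use plain bins to collect what is left over.

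\begin{lemma}\label{spare}
Let $\beta$ be rational. Consider $A\geq0$ long blocks and $B\geq1$ crowded bins, where $B-A\geq\frac32\theta B$. Consider also items of rational deficits in $(0,1)$, each placed in one of these blocks and one of these bins. Suppose that every block has at most $t$ items and deficit $1+\theta$. Suppose that for every bin, its number $f$ of free places and its missing deficit $x$ satisfy $\theta\leq x<f\theta$. Then $\RW\geq F(t+\frac{\theta\beta A}{B-A})$.
\end{lemma}
\begin{proof}
For every crowded bin, let $h=\lfloor x/\theta\rfloor+1$ and $S=h\theta-x$. Then $2\leq h\leq f$ and $0<S\leq\theta$. By taking several copies of the whole collection, we may assume that the sum of the values $S$ is a multiple of $\theta$. Lay intervals of these lengths one after the other on a line, and cut the line into {\it cells} of length $\theta$. The interval of a bin consists of one or two parts.

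Mark one item of every long block. For every crowded bin, create $h$ short blocks as follows. For each part of its interval, of length $\ell$, one block has an item of deficit $\theta-\ell$ and a marked item of deficit $\ell$. The first item goes into the bin, and the second one is called a {\it spare}. Each of the other blocks has a single marked item of deficit $\theta$, which goes into the bin. The bin receives $h$ items of total deficit $h\theta-S=x$. One of them is unmarked and has deficit below $1$.

Consider the spares of one cell. Let their deficits be $\ell_1,\ldots,\ell_v$, and let $L_j=\ell_1+\cdots+\ell_j$, so $L_v=\theta$. Create $v$ plain bins, and put the $j$th spare into the $j$th bin. For $1\leq j<v$, create a short block with items of deficits $\theta-L_j$ and $L_j$, and mark one of them. Put these two items into the plain bins $j$ and $j+1$, respectively. Every plain bin now has deficit $\theta$. It has at most three items, and hence a free place.

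We have obtained a draft. There are at most $2B$ spares, so the number of bins is at most $3B\leq\frac2\theta(B-A)\leq\frac{t-\theta}\theta(B-A)$. Lemma \ref{draft} applies.
\end{proof}

We now turn an admissible pair into long blocks and crowded bins that form a tree. This is the structure for which the edge count in Lemma \ref{key} is tight.

\begin{lemma}\label{tree}
Let $\beta$ be rational with $\theta\leq\frac1{t+1}$, and let $(m,n)$ be an admissible pair with $m-n\geq\frac32\theta m$. Then $\RW\geq F(t+\frac{\theta\beta n}{m-n})$.
\end{lemma}
\begin{proof}
We may assume that no admissible pair $(m',n')$ has $n'<n$ and $\frac{m'}{n'}\geq\frac mn$. Such a pair would satisfy the hypothesis and give a bound that is at least as large. Let
$$y=\frac{(1+\theta)(m-n)}{(t+1)m-n+1}\ ,\qquad z=1+\theta-(t+1)y\ ,\qquad\lambda=1+\theta-y\ .$$
The second condition of admissibility is equivalent to $y<\theta$. Moreover, $(t+1)y\geq\frac{m-n}m\geq\frac32\theta$. Together with $t\geq 3$ and $(t+1)\theta\leq1$, these facts give
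$$ty\geq\theta\ ,\qquad 0<y<z<1<\lambda\ ,\qquad mz=n\lambda+y\ .$$
We cover $[0,mz]$ in two ways. The $i$th crowded bin is the interval $[(i-1)z,iz]$, for $1\leq i\leq m$. The $j$th long block is the interval $[(j-1)\lambda,j\lambda+y]$, of length $1+\theta$, for $1\leq j\leq n$. Consecutive blocks share an {\it overlap} $[j\lambda,j\lambda+y]$, where $1\leq j<n$. Whenever a bin and a block intersect in a positive length, we give them a common item whose deficit is this length. Every block gets deficit $1+\theta$, and every item has deficit at most $z<1$.

We claim that no overlap contains a point $iz$ with $1\leq i<m$. Suppose that $j\lambda\leq iz\leq j\lambda+y$, where $1\leq j<n$. Then both $(m',n')=(i,j)$ and $(m',n')=(m-i,n-j)$ satisfy $m'z\leq n'\lambda+y$, which is the same as
$$(1+\theta)(m'-n')\leq y\big((t+1)m'-n'+1\big)\ .$$
Choose one of these two pairs with $\frac{m'}{n'}\geq\frac mn>1$. Since $y<\theta$, it satisfies the second condition of admissibility. If it violates the first one, reduce $m'$ to $(t-1)n'+1$. This preserves the second condition, and the new ratio is $t-1+\frac1{n'}>t-1+\frac1n\geq\frac mn$. In either case we contradict the choice of $(m,n)$, and the claim follows.

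By the claim, and since $(m-1)z<n\lambda<mz$, the number of items of block $j$ is one more than the number of multiples of $z$ in $((j-1)\lambda,j\lambda]$. These $n$ intervals have equal lengths, so their numbers of multiples differ by at most one. Together they contain $m-1\leq(t-1)n$ multiples. Hence each contains at most $t-1$, and every block has at most $t$ items.

Also by the claim, every overlap lies inside one bin, and a bin contains at most one overlap because $z<\lambda$. A bin without an overlap has one item, of deficit $z$. It has $t+1$ free places and misses a deficit of $(t+1)y$. A bin with an overlap has two items, of total deficit $z+y$. It has $t$ free places and misses a deficit of $ty$. Since $ty\geq\theta>y$, Lemma \ref{spare} applies with $A=n$ and $B=m$.
\end{proof}

\begin{lemma}\label{lower}
For all $\beta\leq\frac13$ and $k\geq t+2$, we have $\RW\geq F(t+\frac{\theta\beta}{\gamma-1})$.
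\end{lemma}
\begin{proof}
Suppose that $\theta\leq\frac1{t+1}$. By (\ref{gam}), $1-\frac1\gamma\geq\min\{\frac12,t\theta\}\geq2\theta$. Thus every admissible pair whose ratio is close enough to $\gamma$ has $m-n>\frac32\theta m$. Such a pair satisfies the hypotheses of Lemma \ref{tree} for every rational $\beta'\leq\beta$ that is close enough to $\beta$, because the conditions involving $\theta$ are strict. The ratio of WF is monotone in the size bound, so we can let $\beta'\to\beta$ and then $\frac mn\to\gamma$.

Suppose that $\theta>\frac1{t+1}$. We have to prove that $\RW\geq F(t)$, and by the same approximation we may assume that $\beta$ is rational. If $\theta\leq\frac23$, apply Lemma \ref{spare} to a single empty crowded bin, with $A=0$, $f=t+2$, and $x=1+\theta<f\theta$.

If $\theta>\frac23$, choose $B\geq1$ such that $B(1+\theta)$ is a multiple of $\theta$. Cut $[0,B(1+\theta)]$ into intervals of length $1+\theta$, which are crowded bins, and also into intervals of length $\theta$, which are short blocks. As before, the intersections of positive length are the items. A block has at most two items and a bin has at most four, so all of them have free places. Marking one item in every block gives a draft with $A=0$ and $M=B$, and Lemma \ref{draft} applies.
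\end{proof}

Theorem \ref{main} follows from Lemmas \ref{afnf}, \ref{easy}, \ref{upper}, and \ref{lower}.

\vspace{0.1cm}

The slope in (\ref{piece}) shows that $R^*=\RF$ exactly when $(k-t)(\gamma-1)\leq t$. By (\ref{gam}), $\gamma\to1$ as $\theta\to0$. So for fixed $t\geq3$ and $k\geq t+2$, both WF and NF have the same ratio as FF on an interval of values of $\beta$ to the right of $\frac1{t+1}$. This does not happen without cardinality constraints.

The next corollary shows that even for one value of $k$, the ratio need not consist of finitely many continuous pieces.

\begin{corollary}
Let $k\geq6$ and $n\geq1$. If $\frac{6n+4}{23n+15}<\beta\leq\frac{6n-2}{23n-8}$, then $\RW=F(3+\frac n{n+1}(4\beta-1))$. In particular, $\RW$ has infinitely many jumps, which accumulate at $\beta=\frac6{23}$.
\end{corollary}
\begin{proof}
Here $t=3$ and $\frac{n+1}{6n+4}<\theta\leq\frac n{6n-2}\leq\frac14$. An admissible pair of ratio above $2$ has the form $(2\nu+1,\nu)$. Such a pair is admissible if and only if $\theta>\frac{\nu+1}{6\nu+4}$, that is, $\nu\geq n$. Thus $\gamma=2+\frac1n$, and $(k-3)(\gamma-1)>3$.
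\end{proof}

Finally, we show that the restriction for NF in Theorem \ref{main} cannot be removed entirely.

\begin{proposition}
For $k=5$ and $\beta=\frac4{15}$, we have $\RW=\frac{169}{110}<\frac{223}{145}\leq\RN$.
\end{proposition}
\begin{proof}
We have $t=3$ and $\theta=\frac14$. The pair $(3,1)$ is admissible, so $\gamma=3$ and $\RW=F(3+\frac1{30})=\frac{169}{110}$.

For NF we use a template with leaders of two sizes. Sizes are given in units of $\frac1{15}$, leaders are listed first, and marked items are starred. The blocks are $(4,3,3,2^*)$, then $(3,3,3,2^*)$, and then $77$ blocks $(4,4,3^*)$. There are five bins $(3,3^*,3^*,3^*,3^*)$, two bins $(4,3^*,3^*,3^*,2^*)$, and $51$ bins $(4,4,4,3^*)$. Lemma \ref{template}, with $N=79$, $M=58$, and $P=239$, gives $\RN\geq\frac{223}{145}$.
\end{proof}

\section{Size bounds between $\frac13$ and $\frac12$}\label{half}

For $t=2$, a short block has just one item besides its leader, so leftover deficits cannot be collected as in Lemma \ref{spare}. Exact divisibility matters in this case. For $\frac13<\beta\leq\frac12$, define
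$$c(\beta)=\begin{cases}\frac52-\beta-\frac1{2q}&\mbox{if $\beta=\frac pq$ in lowest terms and $q$ is odd,}\\[2pt]\frac52-\beta&\mbox{otherwise.}\end{cases}$$

\begin{theorem}\label{two}
Let $\frac13<\beta\leq\frac12$. If $\beta=\frac pq$ in lowest terms and $k>2q$, then $\RN=\RW=F(c(\beta))$. If $\beta$ is a fixed irrational number, then both ratios are $F(c(\beta))+o(1/k)$ as $k\to\infty$.
\end{theorem}

We prove an upper bound and a lower bound, and then choose the parameters so that they meet.

\begin{lemma}\label{twoup}
Let $\frac13<\beta\leq\frac12$, and let $\alpha$ be a positive integer such that the fractional part $\varphi$ of $\alpha\beta$ lies in $(0,\frac12]$. If $\frac{k-1-\varphi}{1-\beta}\geq\alpha+\frac\alpha\varphi$, then $\RN\leq F(2-\beta+\varphi)$.
\end{lemma}
\begin{proof}
Let $b=\lfloor\alpha\beta\rfloor$ and $\mu=\frac{k-1-\varphi}{1-\beta}-\alpha$. Then
$$\mu\varphi\geq\alpha\qquad\mbox{and}\qquad\mu(1-\beta)+\alpha+1-b=k\ .$$
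We give an item of size $x$ the weight
$$w(x)=\mu x+v(x)\ ,\qquad\mbox{where}\quad v(x)=\max\{1,\lceil\alpha x\rceil\}\ .$$
The integer $v(x)-1$ is zero for $x=0$, and it is below $\alpha x$ for $x>0$. Its sum over a valid bin is therefore at most $\alpha-1$. So the weight of a valid bin is at most
$$k+\mu+\alpha-1=k\cdot F(2-\beta+\varphi)\ .$$

Consider a bin of NF other than the last one. Let $a$ be the size of its first item, and let $a'$ be the size of the first item of the next bin. Assign to the bin half the weight of each of these two items, and the whole weight of its other items. Let $W$ be the assigned weight. No item gives away more than its weight, so it suffices to show that $W\geq k$.

This is clear if the bin has $k$ items, since every weight is at least $1$. Otherwise, its items other than the first have total size above $1-a-a'$. The sum of their values $v$ is an integer larger than $\alpha-\alpha(a+a')$. Hence it is at least $\alpha+1-u$, where $u=\lceil\alpha(a+a')\rceil\leq2b+1$. Thus,
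$$W\geq\mu\left(1-\frac{a+a'}2\right)+\alpha+1+\frac{v(a)+v(a')}2-u\ .$$
If $\alpha a>b$ and $\alpha a'>b$, then $v(a)=v(a')=b+1$, and $W\geq\mu(1-\beta)+\alpha+1-b=k$. Otherwise, $a+a'\leq2\beta-\frac\varphi\alpha$. Using $v(a)+v(a')\geq u$, we get
$$W\geq\mu(1-\beta)+\frac{\mu\varphi}{2\alpha}+\alpha+1-\frac{2b+1}2\geq k\ .$$
\end{proof}

\begin{lemma}\label{twolow}
If $\frac13<\beta<\frac12$ and $k\geq\lceil\frac1{1-2\beta}\rceil+1$, or if $\beta=\frac12$ and $k\geq4$, then $\RW\geq F(c(\beta))$.
\end{lemma}
\begin{proof}
For $\beta=\frac12$, take two blocks, each with a leader of size $\frac12$ and a marked item of size zero, and put all four items into one bin. Lemma \ref{template} gives the bound $F(2)$.

Next, let $\beta=\frac pq$ in lowest terms, where $q$ is odd, and let $r=1-2\beta\in(0,\beta)$. We build a template with $q$ blocks. Every block has a leader of size $\beta$ and a {\it remainder} of size $r$, which is either a single item or is cut into two items.

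First, create $\frac{q-1}2$ bins, each with two leaders and one uncut remainder. This leaves one leader and $n=\frac{q+1}2$ remainders. Their total size is the integer $m=\beta+nr=\frac{q+1}2-p$. Lay them along $[0,m]$, starting with the leader, and cut at the integers to obtain $m$ further bins. Each of these bins has at most $\lceil1/r\rceil+1\leq k$ items.

The point $\beta+jr$ is an integer only if $q$ divides $p(2j-1)$, which does not happen for $0\leq j<n$. So each of the $m-1$ cuts splits a remainder into two items of positive sizes. Mark every uncut remainder, and the left part of every cut remainder. Every bin contains a leader or the right part of a cut remainder, and hence (T3) holds.

The template has $q$ blocks, $q-p$ bins, and $2q+m-1=q\cdot c(\beta)$ items. Lemma \ref{template} gives the claim.

For any other $\beta$, approach $\beta$ from below by fractions $\beta'>\frac13$ with odd denominators. The condition on $k$ holds for each of them, and $c(\beta')\leq\frac52-\beta'$. The claim follows by monotonicity.
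\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Let $\beta=\frac pq$ and $k\geq2q+1$. Lemma \ref{twolow} applies, because $\frac1{1-2\beta}\leq q$ when $\beta<\frac12$.

If $q$ is even, let $\alpha=\frac q2$, so $\varphi=\frac12$. If $q$ is odd, choose $\alpha\in\{1,\ldots,q-1\}$ with $\alpha p\equiv\frac{q-1}2\pmod q$, so $\varphi=\frac12-\frac1{2q}$. In both cases $2-\beta+\varphi=c(\beta)$, and
$$\alpha+\frac\alpha\varphi\leq3q-1<\frac32\left(2q-\frac12\right)\leq\frac{k-1-\varphi}{1-\beta}\ .$$
By Lemmas \ref{afnf}, \ref{twoup}, and \ref{twolow}, we have $F(c(\beta))\leq\RW\leq\RN\leq F(c(\beta))$.

Let $\beta$ be irrational, and let $0<\varepsilon<\frac12$. The fractional parts of the multiples of $\beta$ are dense in $[0,1]$, so some $\alpha$ has $\varphi\in(\frac12-\varepsilon,\frac12)$. For all sufficiently large $k$, the same three lemmas give
$$F(c(\beta))\leq\RW\leq\RN\leq F(c(\beta))+\frac\varepsilon{k(1-\beta)}\ .$$
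\end{proof}

We end with the two sample values of \cite{Ep21}. Since $c(0.4)=2$, Theorem \ref{two} agrees with the value $\frac83-\frac{10}{3k}$ found there. For $\beta=0.41$, where a lower bound of $\frac{35}{13}-\frac{45}{13k}$ was given, we have $c(0.41)=2.09$. Both ratios are therefore equal to $\frac{159}{59}-\frac{209}{59k}$ for every $k>200$.

\end{document}
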